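\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite,enumitem}
\usepackage[normalem]{ulem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Ten}{\mathcal{T}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Cantor}{\mathbf{C}}
\newcommand{\Roban}{\mathbf{RoBan}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ptp}{\mathbin{\widehat{\otimes}}}

\begin{document}

\title{Copying and definability in the Banach space semantics of
probabilistic programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
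\maketitle
\pagestyle{plain}

\begin{abstract}
In the semantics of Dahlqvist and Kozen a store denotes a tensor product
of spaces of measures, and only some Markov kernels act between such
products. We determine which. A kernel acts precisely when its values lie
in the tensor product and it cannot be used to copy a real number.
Equivalently, up to absolute continuity, it sends each input to a single
output. Every such kernel agrees with a first-order program almost
everywhere on any given input state, and everywhere if it has one input.
With two inputs there are kernels which no first-order program defines.
This gap cannot be closed by primitives of bounded arity, nor by
deterministic primitives of unbounded arity.
\end{abstract}

\section{Introduction}

A probabilistic program can be read as a Markov kernel or, following Kozen
\cite{K81}, as a positive operator on a Banach space of measures.
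Dahlqvist and Kozen \cite{DK} extended the second reading to higher types
by means of the monoidal closed category $\Roban$ of regular ordered
Banach spaces. In their model two real variables denote the projective
tensor product $\M\R\ptp\M\R$, a proper subspace of the space $\M(\R^2)$
of all joint distributions. The uniform distribution on the diagonal of
the unit square is missing from it, so the kernel $x\mapsto(x,x)$ has no
denotation. In this sense the model treats a sample as a resource.

What else does the tensor product forbid, and can everything it allows be
programmed? Counting occurrences of variables answers neither question.
The map $x\mapsto(x,x+N)$, with $N$ standard Gaussian, uses $x$ twice, but
we shall see that it is the denotation of a program. The map
\begin{equation}\label{eq:intro}
(x,y)\mapsto\ \mathtt{if}\ x=y\ \mathtt{then}\ (x,x,x)\
\mathtt{else}\ (0,0,0)
\end{equation}
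turns two copies of a number into three, but it does act on the tensor
product, because independent samples can only coincide at atoms.

We answer both questions for kernels between first-order stores. Call a
kernel \emph{tensorial} if it maps the tensor product of its inputs into
that of its outputs. Our main result, Th.~\ref{Th:main}, characterises
these kernels in four ways. In particular it shows that copying is the
only obstruction: if a kernel sends point masses into the tensor product
but is not tensorial, then one call to it copies an arbitrary real number
with a fixed positive probability. The theorem also gives a normal form,
in which each input is routed to one output and influences the others only
through densities.

The denotations of first-order programs have a slightly stronger normal
form (Th.~\ref{Th:programs}). The two classes coincide exactly when there
is one input or one output (Th.~\ref{Th:one}). Beyond that there is a
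strict infinite hierarchy: for each $m\geq2$ some tensorial map with $m$
inputs cannot be programmed from all the tensorial kernels with fewer
inputs (Th.~\ref{Th:hierarchy}). Finally, although every kernel is a
random choice of a deterministic map, a tensorial kernel need not be a
random choice of a tensorial one (Th.~\ref{Th:meet}).

\textit{Related works:} The embedding of $\M X\ptp\M Y$ in
$\M(X\times Y)$, and the observation that it limits the available joint
distributions, are in \cite{DK}. Azevedo de Amorim \cite{AdA} works around
the limitation with a two-level language, in which a kernel with several
outputs lands in $\M(X\times Y)$. Neither paper asks which kernels land in
the tensor product, and we know of no earlier definability theorem for
this model. The question is modelled on Plotkin's analysis of PCF
\cite{Plotkin} (see \S\ref{sec:PCF}). The no-broadcasting theorems for
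generalised probabilistic theories \cite{BBLW} concern a different
obstruction, which vanishes for classical systems.

Our main tool, Th.~\ref{Th:dichotomy}, has two ancestors. An analytic
plane set is either covered by countably many horizontal and vertical
lines or contains a perfect partial matching (Przymusi\'nski \cite{Prz};
see also \cite{vEKM}). Domination of a family of measures by one measure,
and perfect families of orthogonal measures, were studied by Mokobodzki
\cite{Mok} and by Burgess and Mauldin \cite{BM}. We need a statement about
two marginals at once which is also uniform in a parameter. Its proof
combines the Cantor scheme used for open colourings \cite{Feng} with a
theorem of Burgess and Hillard. The maps in our hierarchy come from
additive secret sharing, and Th.~\ref{Th:meet} is related to the
simultaneous couplings of \cite{AS,LA}.

Proofs are collected in the Appendix.

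\section{Background}

All measurable spaces are non-empty and standard Borel. We write $\M X$
for the Banach lattice of finite signed measures on $X$, $\Prob X$ for the
standard Borel space of probability measures, $\Cantor$ for the Cantor
space, $\T$ for $\R/\mathbb{Z}$, and $[m]$ for $\{1,\dots,m\}$.

\subsection{\textbf{Kernels}}

A \emph{kernel} $k:X\to Y$ is a Borel map from $X$ to the subprobability
measures on $Y$. It acts on measures by $k\mu=\int k(x)\,d\mu(x)$. We
write $lk$ for the composite of $k$ followed by $l$, and $k\ll k'$ if
$k(x)\ll k'(x)$ for every $x$. A kernel is \emph{deterministic} if each of
its values is a Dirac measure or $0$. Such kernels are identified with
partial Borel maps. We use three standard facts \cite{Kal,Kechris}.

\begin{enumerate}[label=K\arabic*]
\item\label{K1} (Lebesgue decomposition) If $p(w),q(w)$ are finite
measures on $Y$, Borel in $w\in W$, there are a Borel function $f\geq0$ on
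$W\times Y$ and a Borel set $G\subseteq W\times Y$ with $q(w)(G_w)=0$ and
\[
p(w)=f(w,\cdot)\,q(w)+p(w)|_{G_w}.
\]
In particular the relation $\ll$ and the operation $\wedge$ are Borel.
\item\label{K2} (Lusin--Novikov) For a kernel $d:W\to Y$ there are
countably many Borel maps $a_r:W\to Y$ such that every atom of $d(w)$ is
one of the points $a_r(w)$.
\item\label{K3} (Randomisation) Every kernel has the form
$k(x)=\int_0^1 f(\omega,x)\,d\omega$ with $f$ deterministic.
\end{enumerate}

\subsection{\textbf{Tensor products of spaces of measures}}

\subsubsection{\uline{Stores}}
A \emph{store} is a list $X=(X_1,\dots,X_m)$ of $m\geq1$ spaces, called
its \emph{registers}. We also write $X$ for their product. For $x\in X$
and $S\subseteq[m]$ we put $x_S=(x_i)_{i\in S}$ and
$x_{-i}=x_{[m]\setminus\{i\}}$. Note that $(\R,\R)$ and $(\R^2)$ are
different stores. The denotation of a store in \cite{DK} is
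\[
\Ten(X)=\M X_1\ptp\cdots\ptp\M X_m\subseteq\M X .
\]
Since the factors are AL spaces, the projective and positive projective
tensor products agree. The following description is well known.

\begin{proposition}\label{prop:band}
$\Ten(X)$ is the band of those $\pi\in\M X$ such that
$|\pi|\ll\mu_1\otimes\cdots\otimes\mu_m$ for some $\mu_i\in\Prob X_i$.
Moreover:
\begin{enumerate}[label=(\roman*)]
\item a positive $\pi\in\Ten(X)$ is absolutely continuous w.r.t.\ the
product of its marginals;
\item a positive atomless element of $\Ten(Y,Y)$ carried by the diagonal
is zero.
\end{enumerate}
\end{proposition}

\subsubsection{\uline{Tensorial kernels}}
A kernel $k:X\to Y$ between stores is \emph{tensorial} if
$k\pi\in\Ten(Y)$ for all $\pi\in\Ten(X)$, so that it defines a morphism
$\Ten(X)\to\Ten(Y)$ of $\Roban$. By Prop.~\ref{prop:band} it is enough to
check this on products of probability measures. Tensorial kernels are
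closed under composition, under $\otimes$, under countable sums of total
mass at most $1$, and under passing from $k$ to any $k'\ll k$.

\begin{remark}
Not every positive operator comes from a kernel. For example
$\mu\mapsto\sum_x\mu\{x\}\,\delta_x\otimes\delta_x$ is a morphism
$\Ten(\R)\to\Ten(\R,\R)$. It copies every point mass, but its effect on a
random input is not the average of its effects on points. Our question
only concerns operators which do have this averaging property.
\end{remark}

\subsection{\textbf{Covering analytic sets}}

Let $K$ be compact metrisable. Let $\F$ be a family of closed subsets of
$K$ which is Borel for the Vietoris topology and contains all closed
subsets of its members. Call a subset of $K$ \emph{small} if countably
many members of $\F$ cover it.

\begin{theorem}[Burgess, Hillard {\cite[35.43]{Kechris}}]\label{Th:BH}
If $A\subseteq W\times K$ is analytic and all its sections $A_w$ are
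small, then $A$ is covered by countably many Borel sets all of whose
sections belong to $\F$.
\end{theorem}

We also use that a Borel set with compact sections has a Borel projection
and a Borel selector \cite[18.18]{Kechris}.

\section{A first-order language}

\subsection{\textbf{Programs}}

We identify a program with the kernel which it denotes. The \emph{basic
kernels} are the following.
\begin{itemize}
\item \emph{Operations:} all kernels whose target is a single register.
\item \emph{Rewirings:} permutations of registers, and the addition of a
one-point register.
\item \emph{Tests:} $T_B(x)=1_B(x)\delta_x$, for a Borel subset $B$ of a
store.
\end{itemize}
Let $\G$ be a class of tensorial kernels, called \emph{gates}. The
\emph{$\G$-programs} are generated from the basic kernels and $\G$ by
composition, $\otimes$, and
\begin{align*}
\mathtt{if}\ B\ \mathtt{then}\ k\ \mathtt{else}\ l&=kT_B+lT_{B^c},\\
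\mathtt{while}\ B\ \mathtt{do}\ k&=\textstyle\sum_{r\geq0}T_{B^c}(kT_B)^r .
\end{align*}
A \emph{program} is an $\emptyset$-program.

This is the first-order part of the language of \cite{DK} without Bayesian
types, taken generously in two respects. Every Borel map is available as a
built-in operation, so that by \ref{K3} sampling gives every kernel with
one output. Conditionals and loops are allowed over every store, which is
legitimate since $\Ten(X)$ is order-complete. As in \cite{DK}, an
operation consumes its arguments, while a test reads the store without
consuming it. We make no claims about terms which use \texttt{observe} or
have higher-order subterms.

\subsection{\textbf{A normal form for programs}}

Let $X$ and $Y$ have $m$ and $n$ registers. A \emph{routing} is a map
$\rho:[m]\to[n]$. A \emph{$\rho$-product} is a kernel
\begin{equation}\label{eq:product}
b(x)=\beta_1(x)\otimes\cdots\otimes\beta_n(x),\qquad\beta_j:X\to Y_j,
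\end{equation}
such that $\beta_j$ does not depend on $x_i$ whenever $\rho(i)\neq j$.

\begin{theorem}\label{Th:programs}
A kernel $k:X\to Y$ is a program iff $k\ll\sum_\rho b_\rho$ for some
$\rho$-products $b_\rho$, one for each routing. In particular programs are
tensorial, and are closed under countable sums of total mass at most $1$.
\end{theorem}

Thus densities are not a resource. A program can impose any density by
rejection sampling, even one which depends on all the inputs.

\begin{example}
Let $k(x)$ be the law of $Ax+N$, where $A$ is an $n\times m$ matrix and
the $N_j$ are independent centred Gaussians of variance $\sigma_j^2\geq0$.
Suppose each column of $A$ has at most one non-zero entry among the rows
with $\sigma_j=0$. Then $k$ is a program: route each input to that row, if
there is one, and dominate the noisy outputs by a fixed Gaussian.
Otherwise, with all inputs but one fixed, two outputs each determine the
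remaining input, and $k$ is not tensorial by Prop.~\ref{prop:band}(ii). So
$x\mapsto(x,x+N)$ is a program, while $(x,y)\mapsto(x+y,x-y)$ has no
denotation.
\end{example}

\section{Kernels with a denotation}

\subsection{\textbf{A dichotomy}}

We say that $k:X\to Y$ \emph{copies} if there are programs $p:(\R)\to X$
and $q:Y\to(\R,\R)$ and a constant $c>0$ with
\[
(qkp)(t)=c\,\delta_t\otimes\delta_t\qquad\text{for all }t\in\R .
\]
This composite calls $k$ once, succeeds with probability $c$, and never
returns a wrong answer. By Th.~\ref{Th:programs} and
Prop.~\ref{prop:band}(ii), a tensorial kernel does not copy.

\begin{theorem}\label{Th:dichotomy}
For every kernel $k:W\times X\to Y\times Z$, one of the following holds.
\begin{enumerate}[label=(\Roman*)]
\item There are kernels $\alpha:W\to Y$ and $\beta:W\to Z$ such that, for
all $w,x$ and all Borel $G\subseteq Y$, $H\subseteq Z$,
\[
\alpha(w)(G)=\beta(w)(H)=0\ \Rightarrow\ k(w,x)(G\times H)=0.
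\]
\item For some $w$ the kernel $k(w,\cdot):(X)\to(Y,Z)$ copies.
\end{enumerate}
\end{theorem}

This can be read as a K\"onig theorem for measures. In (I) the pair
$(\alpha(w),\beta(w))$ is a vertex cover, and (II) is obtained from a
matching indexed by a Cantor set.

\subsection{\textbf{The characterisation}}

A kernel $\beta$ on a store $X$ is \emph{blind to $i$} if there is a
kernel $d$ with $\beta(x)\ll d(x_{-i})$ for all $x$. A \emph{weak
$\rho$-product} is a kernel of the form \eqref{eq:product} such that
$\beta_j$ is blind to $i$ whenever $\rho(i)\neq j$.

\begin{theorem}\label{Th:main}
The following are equivalent for a kernel $k:X\to Y$ between stores.
\begin{enumerate}[label=(\arabic*)]
\item $k$ is tensorial.
\item For every $i$ and every value of $x_{-i}$, the one-input kernel
$x_i\mapsto k(x)$ is tensorial.
\item $k(x)\in\Ten(Y)$ for all $x$, and $k$ does not copy.
\item $k\ll\sum_\rho b_\rho$ for some weak $\rho$-products $b_\rho$.
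\item For every positive $\pi\in\Ten(X)$, some program agrees with $k$ at
$\pi$-almost every point.
\end{enumerate}
\end{theorem}

Condition (4) differs from Th.~\ref{Th:programs} in one respect only. In a
tensorial kernel, an output can do without each of the inputs routed
elsewhere, one at a time. In a program it can do without all of them at
once. For maps this reads as follows.

\begin{corollary}\label{cor:det}
A Borel map $f:X\to Y$ is tensorial iff $X$ has a countable Borel
partition, with a routing $\rho$ for each piece, such that on that piece
$f_j$ agrees with a Borel function of $x_{-i}$ whenever $\rho(i)\neq j$.
It is a program iff this can be arranged with each $f_j$ agreeing on the
piece with a Borel function of $x_{\rho^{-1}(j)}$.
\end{corollary}

For instance, on the piece $\{x=y\}$ every output of \eqref{eq:intro} is a
function of $x$ alone and also a function of $y$ alone, without being
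constant.

\begin{remark}
The theorem also decides which kernels act on inputs of Bayesian type. Let
a register $W$ carry a prior $\lambda$, and so denote the band
$(\M W)_\lambda$. By Prop.~\ref{prop:band}, $k$ maps
$(\M W)_\lambda\ptp\Ten(X)$ into $\Ten(Y)$ iff
$x\mapsto\int k(w,x)\,d\lambda(w)$ is tensorial. An input with a prior
therefore needs no routing. For example a uniform sample can be split into
its even and odd binary digits.
\end{remark}

\section{Definability}

By Th.~\ref{Th:main}(5), no single input state can show that a tensorial
kernel is not a program. We now ask when one program works for all states.

\subsection{\textbf{One input or one output}}

\begin{theorem}\label{Th:one}
Every tensorial kernel from $m$ real registers to $n$ real registers is a
program iff $m=1$ or $n=1$.
\end{theorem}

Here and below the choice of an uncountable register is immaterial, since
Borel isomorphisms are operations.

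\subsection{\textbf{A strict hierarchy of gates}}

For $m\geq2$ let $H_m=\{x\in\T^m: x_1+\cdots+x_m=0\}$. Define a map from
$m$ registers $\T$ to three registers $\T^m$ by
\[
Z_m(x)=\begin{cases}(x,x,x)&\text{if }x\in H_m,\\
(0,0,0)&\text{otherwise.}\end{cases}
\]
When all inputs but one are fixed, $Z_m$ takes at most two values. It is
therefore tensorial by Th.~\ref{Th:main}(2).

\begin{theorem}\label{Th:hierarchy}
Let $\G_m$ be the class of all tensorial kernels with fewer than $m$ input
registers. Then $Z_m$ is not a $\G_m$-program. Hence no class of gates
with a bounded number of inputs, and in particular no finite class, makes
every tensorial kernel definable.
\end{theorem}

The idea is to run the program on a uniform point of $H_m$. As long as the
inputs stay in different registers, a gate sees at most $m-1$ of them.
These are independent, so the gate acts like a program. Once two inputs
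share a register, one degree of freedom is confined to that register and
can no longer be copied.

\subsection{\textbf{Gates which need randomness}}

Given \ref{K3}, one may hope that sampling and deterministic gates
together generate all tensorial kernels. Consider however the gate
\begin{align*}
\mathtt{meet}:(\Prob\Cantor,\Prob\Cantor)&\to((\Prob\Cantor)^2,\Cantor),\\
(\mu,\nu)&\mapsto\delta_{(\mu,\nu)}\otimes(\mu\wedge\nu).
\end{align*}
It keeps its two arguments in one register and samples from their common
part in another. Since $\mu\wedge\nu$ is blind to each argument,
$\mathtt{meet}$ is tensorial.

Call $k$ a \emph{mixture} if $k(x)=\int f(\omega,x)\,d\omega$, where
$\omega$ ranges over a standard Borel probability space, $f$ is a
deterministic kernel, and every $f(\omega,\cdot)$ is tensorial.

\begin{theorem}\label{Th:meet}
Let $\G_{\det}$ be the class of all deterministic tensorial kernels. Every
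$\G_{\det}$-program is a mixture, and $\mathtt{meet}$ is not a mixture.
\end{theorem}

Using Th.~\ref{Th:dichotomy} we reduce this to the following statement.
Two parties who hold $\mu$ and $\nu$ and share a random seed cannot always
write down countable lists with a typical sample in common.

\begin{proposition}\label{prop:lists}
Let $\Omega$ be a standard Borel probability space, let
$a_r:\Omega\times\Prob\Cantor\to\Cantor$ be Borel for $r\geq1$, and put
$A(\omega,\mu)=\{a_r(\omega,\mu):r\geq1\}$. There are equivalent
$\mu,\nu\in\Prob\Cantor$ and a Borel set $G$ with $\mu(G)=1$ such that
$A(\omega,\mu)\cap A(\omega,\nu)\cap G=\emptyset$ for almost all $\omega$.
\end{proposition}

For a family of measures with a common dominating measure, a shared
Poisson process does let the parties agree with positive probability
\cite{AS,LA}. Our proof uses an undominated family of product measures and
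Kakutani's theorem \cite{Kak}, the same source of examples as in the
non-classifiability of measure equivalence \cite{KS}.

\subsection{\textbf{Comparison with PCF}}\label{sec:PCF}

Dahlqvist and Kozen draw a parallel between their semantics and Scott's.
It extends to definability. Scott's model of PCF contains parallel-or,
which can return true without its first argument and without its second,
but not without both. The map \eqref{eq:intro} is undefinable for a reason
of the same shape, as Cor.~\ref{cor:det} shows.

The two models differ in how the gap can be closed. Plotkin \cite{Plotkin}
showed that one parallel conditional makes all finite elements of Scott's
model definable. Here, already at first order and with all Borel
operations given for free, one needs gates of every arity, and some gates
must be randomised.

\section*{Appendix}
\setcounter{subsection}{0}
\subsection{Proofs}

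\begin{proof}[Proof of Proposition \ref{prop:band}]
An element of the projective tensor product is an absolutely convergent
series of elementary tensors. The countably many factors in position $i$
are dominated by one $\mu_i\in\Prob X_i$, so the sum is dominated by
$\bigotimes_i\mu_i$. Conversely
$L_1(\bigotimes_i\mu_i)=L_1(\mu_1)\ptp\cdots\ptp L_1(\mu_m)$
\cite[Ch.~2]{Ryan}. Countably many product measures are dominated by a
single one, so $\Ten(X)$ is a closed ideal of an AL space, that is, a
band.

For (i), let $f_i$ be the density of the $i$-th marginal $\pi_i$ w.r.t.\
$\mu_i$. Then $\pi$ is carried by $\prod_i\{f_i>0\}$, and on this set
$\bigotimes_i\mu_i\ll\bigotimes_i\pi_i$. For (ii), the restriction of
$\mu_1\otimes\mu_2$ to the diagonal is
$\sum_y\mu_1\{y\}\mu_2\{y\}\delta_{(y,y)}$, which is purely atomic.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th:programs}]
Let $\mathcal{D}$ be the class of kernels dominated as in the statement.
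Countably many $\rho$-products $\bigotimes_j\beta_j^r$, $r\geq1$, are
dominated by the single $\rho$-product
$\bigotimes_j\sum_r2^{-r}\beta^r_j$. So $\mathcal{D}$ is closed under
countable sums. A $\rho$-product maps product measures to product
measures, so the members of $\mathcal{D}$ are tensorial.

\emph{Programs belong to $\mathcal{D}$.} Operations and rewirings are
$\rho$-products, and a test is dominated by the identity. Closure under
$\otimes$ is clear. Let $b=\bigotimes_j\beta_j$ be a $\rho$-product and
$b'=\bigotimes_t\gamma_t$ a $\sigma$-product. Regarding $\gamma_t$ as a
kernel on the registers in $\sigma^{-1}(t)$, we have
\[
(b'b)(x)=\bigotimes_t\gamma_t\Big(\bigotimes_{\sigma(j)=t}\beta_j(x)\Big),
\]
which is a $\sigma\rho$-product. Composition preserves $\ll$ in both
arguments, so $\mathcal{D}$ is closed under composition. Conditionals and
loops are countable sums of composites.

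\emph{Members of $\mathcal{D}$ are programs.} Let $k\ll\sum_\rho b_\rho$.
By putting any missing mass at a fixed point, we may assume that the
factors $\beta_{\rho j}$ of each $b_\rho$ are probability kernels. By
\ref{K1}, $k(x)=f(x,\cdot)\sum_\rho b_\rho(x)$. Splitting according to
$\rho$ and the integer part of $f$ gives
\[
k=\sum_{r\geq1}k_r,\qquad k_r(x)=f_r(x,\cdot)\,b_{\rho_r}(x),
\]
with $f_r$ Borel and $0\leq f_r\leq L_r$ for constants $L_r\geq 1$.
Consider the following program.
\begin{enumerate}
\item In fresh registers, sample $u$ uniformly from $[0,1)$ and set $r=1$.
While $u\geq\sum_{s\leq r}\norm{k_s(x)}$, increment $r$.
\item Branch on the finitely many values of $\rho=\rho_r$. For each $j$,
merge the inputs in $\rho^{-1}(j)$ into one register, taking a fresh
register if there are none.
\item For each $j$, sample $y_j$ from $\beta_{\rho j}$ and keep
$(x_{\rho^{-1}(j)},y_j)$ in that register. Resample $u$. Repeat this step
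until $u<f_r(x,y)/L_r$.
\item Project register $j$ to $y_j$, and discard $u$ and $r$.
\end{enumerate}
Every update is an operation, and every comparison is a test. Step 1
selects $r$ with probability $\norm{k_r(x)}$. Given $r$, each round of
step 3 succeeds with probability $\norm{k_r(x)}/L_r>0$, and the accepted
$y$ has law $k_r(x)/\norm{k_r(x)}$. The program therefore denotes
$\sum_rk_r=k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th:dichotomy}]
Regard $Y$ and $Z$ as Borel subsets of $\Cantor=\{0,1\}^\N$. Let
$K=\Prob(\Cantor\times\Cantor)$ with the weak topology. For
$\pi,\pi'\in K$, with marginals denoted by subscripts, define the
\emph{overlap}
\[
o(\pi,\pi')=\norm{\pi_1\wedge\pi_1'}+\norm{\pi_2\wedge\pi_2'} .
\]
For measures on $\Cantor$ we have
\begin{equation}\label{eq:overlap}
\norm{\mu\wedge\nu}=\inf\{\mu(D^c)+\nu(D):D\text{ clopen}\},
\end{equation}
so $o$ is upper semicontinuous. Let $\F$ consist of the closed sets
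$F\subseteq K$ such that $o\geq1/l$ on $F\times F$ for some integer
$l\geq1$. For each $l$ this is a closed condition on $F$, so
Th.~\ref{Th:BH} applies to $\F$. By \ref{K1} the set
\[
A=\{(w,\pi)\in W\times K:\pi\ll k(w,x)\text{ for some }x\}
\]
is analytic.

\emph{Step 1: if every $A_w$ is small then (I) holds.} Cover $A$ by Borel
sets $B_r$, $r\geq1$, with sections in $\F$. Choose Borel maps
$\sigma_r:W\to K$ with $\sigma_r(w)\in(B_r)_w$ whenever this section is
non-empty. Let $\alpha(w)$ and $\beta(w)$ be the two marginals of
$\sum_r2^{-r}\sigma_r(w)$, restricted to $Y$ and $Z$.

Suppose that $\alpha(w)(G)=\beta(w)(H)=0$ and $k(w,x)(G\times H)>0$. The
normalised restriction $\pi$ of $k(w,x)$ to $G\times H$ belongs to $A_w$,
hence to some $(B_r)_w$. Thus $o(\pi,\sigma_r(w))>0$. But $G$ and $H$
carry the marginals of $\pi$ and are null for those of $\sigma_r(w)$, so
this overlap is $0$, a contradiction.

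\emph{Step 2: if some $A_w$ is not small, there is a Cantor family of
inputs which can be read from both outputs.} Fix such a $w$ and write
$k(x)$ for $k(w,x)$. Give $X$ a Polish topology. The Borel set
$\{(x,\pi):\pi\ll k(x)\}$ is the image of a continuous map
$(\xi,\phi):\N^\N\to X\times K$. Remove from $\N^\N$ all basic open sets
whose image under $\phi$ is small. The removed part has small image, so
what remains is a non-empty closed set $N$, and $\phi(U)$ is not small for
any non-empty relatively open $U\subseteq N$.

For such $U$ the infimum of $o$ on $\phi(U)^2$ is $0$, since otherwise the
closure of $\phi(U)$ would belong to $\F$ by upper semicontinuity. Given
$\epsilon>0$, \eqref{eq:overlap} thus provides $p_0,p_1\in U$ and clopen
sets $D,E$ with
\[
\phi(p_0)(D\times E)>1-\epsilon,\qquad\phi(p_1)(D^c\times E^c)>1-\epsilon.
\]
Both inequalities persist on neighbourhoods of $p_0$ and $p_1$. Starting
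from $U_\emptyset=N$, we can therefore choose recursively, for every
binary word $s$, non-empty relatively open sets $U_{s0},U_{s1}$ and clopen
partitions $\Cantor=D_{s0}\sqcup D_{s1}=E_{s0}\sqcup E_{s1}$ with the
following properties. For $b=0,1$, the set $U_{sb}$ has diameter at most
$2^{-|s|}$, its closure lies in $U_s$, and
\[
\phi(p)(D_{sb}\times E_{sb})>1-2^{-|s|-2}\qquad\text{for }p\in U_{sb}.
\]
For $t\in\Cantor$ let $p_t$ be the unique point of $\bigcap_lU_{t|l}$, and
put $x_t=\xi(p_t)$. Let $u(y)$ be the unique $t$ with $y\in D_{t|l}$ for
all $l\geq1$, and define $v(z)$ in the same way from the sets $E_s$. The
maps $u$, $v$ and $t\mapsto x_t$ are continuous. Summing the errors gives
$\phi(p_t)\{u(y)=v(z)=t\}\geq1/2$. Since $\phi(p_t)\ll k(x_t)$,
\[
e(t):=k(x_t)\{u(y)=v(z)=t\}>0\qquad\text{for all }t\in\Cantor.
\]

\emph{Step 3: removing wrong answers.} Define a kernel on $\Cantor$ by
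\[
\nu_t(B)=k(x_t)\{u(y)=v(z)\in B\setminus\{t\}\}.
\]
For some $c>0$ the Borel set $\{e\geq c\}$ is uncountable, and so contains
a Cantor set. A Borel map is continuous on a dense $G_\delta$ subset of
that set. We thus obtain a Cantor set $Q$ on which $e\geq c$ and
$t\mapsto\nu_t$ is weakly continuous.

In the space of non-empty compact subsets of $Q$ consider
\[
O_\epsilon=\{F:\nu_t(F)<\epsilon\text{ for all }t\in F\}.
\]
The map $(t,F)\mapsto\nu_t(F)$ is upper semicontinuous, so the complement
of $O_\epsilon$ is the projection of a compact set, and $O_\epsilon$ is
open. It is also dense. Indeed, given finitely many non-empty open subsets
of $Q$, choose one point in each, independently and with atomless laws.
Every $\nu_t$ has countably many atoms and $\nu_t\{t\}=0$, so the
resulting finite set almost surely belongs to $O_\epsilon$. The perfect
sets form a dense $G_\delta$ \cite[8.8]{Kechris}. By the Baire category
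theorem there is a non-empty perfect $P\subseteq Q$ with $\nu_t(P)=0$ for
all $t\in P$.

Fix a Borel isomorphism $\iota:\R\to P$, and let $p$ be the operation
$a\mapsto x_{\iota(a)}$. Let $q$ be the program which applies $u$ and $v$
to its two registers, tests that they hold the same value $t$ and that
$t\in P$, continues with probability $c/e(t)$, and applies $\iota^{-1}$ to
both registers. The third step is a test involving a fresh uniform sample.
Started from $k(x_{\iota(a)})$, the first test succeeds with
$t=\iota(a)$ with probability $e(\iota(a))$, and with $t\neq\iota(a)$ with
probability $\nu_{\iota(a)}(P)=0$. Hence
$(qkp)(a)=c\,\delta_a\otimes\delta_a$, which is (II).
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th:main}]
(1) implies (2) by taking point masses in all registers but one. It
implies (3) because $\delta_x\in\Ten(X)$ and tensorial kernels do not
copy.

\emph{Each of (2) and (3) implies (4).} If $n=1$ then $k$ is itself a
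$\rho$-product, so let $n\geq2$. Under either hypothesis
$k(x)\in\Ten(Y)$ for all $x$. For each $i$ and each pair $j<j'$, apply
Th.~\ref{Th:dichotomy} to the marginal of $k$ on $Y_j\times Y_{j'}$, with
parameter $w=x_{-i}$ and variable $x_i$. Inserting constants and
discarding registers are programs. So in case (II) both $k$ and one of the
kernels $x_i\mapsto k(x)$ would copy, contradicting (3) and (2)
respectively. Hence (I) holds, with kernels $\alpha_{ijj'}(x_{-i})$ on
$Y_j$ and $\alpha_{ij'j}(x_{-i})$ on $Y_{j'}$.

Let $d_{ij}$ be the average of the $\alpha_{ijj'}$ over $j'\neq j$. By
\ref{K1} there is a Borel set $G^{ij}\subseteq X\times Y_j$ such that
$G^{ij}_x$ is $d_{ij}(x_{-i})$-null and, off $G_x^{ij}$, the $j$-th
marginal of $k(x)$ is absolutely continuous w.r.t.\ $d_{ij}(x_{-i})$.
By (I),
\[
k(x)\{y_j\in G^{ij}_x\text{ and }y_{j'}\in G^{ij'}_x\}=0
\qquad(j\neq j').
\]
So for $k(x)$-almost every $y$ and every $i$, at most one $j$ satisfies
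$y_j\in G^{ij}_x$. It follows that $k\leq\sum_\rho k_\rho$, where
$k_\rho(x)$ is the restriction of $k(x)$ to
\[
\{y: y_j\notin G^{ij}_x\text{ whenever }\rho(i)\neq j\}.
\]
Let $b_\rho(x)$ be the product of the marginals of $k_\rho(x)$. If
$\rho(i)\neq j$, the $j$-th marginal is dominated by $d_{ij}(x_{-i})$, so
$b_\rho$ is a weak $\rho$-product. Since $k_\rho(x)\in\Ten(Y)$,
Prop.~\ref{prop:band}(i) gives $k_\rho\ll b_\rho$.

\emph{(4) implies (5).} We may assume that $\pi=\bigotimes_i\mu_i$ with
$\mu_i\in\Prob X_i$. For a kernel $\beta$ on $X$, let $E_i\beta$ be the
kernel obtained by integrating out $x_i$ against $\mu_i$. We make two
observations.

First, if $\beta$ is blind to $i$ then $\beta(x)\ll E_i\beta(x)$ for
$\pi$-almost all $x$. To see this, fix $x_{-i}$ and let $d$ dominate
$\beta(x)$ for all $x_i$. Then $d$ dominates $E_i\beta(x)$. Let $S$ be the
zero set of the density. As $E_i\beta(x)(S)=0$, we have $\beta(x)(S)=0$
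for $\mu_i$-almost all $x_i$, and off $S$ we have
$\beta(x)\ll d\ll E_i\beta(x)$.

Second, if $\beta$ is blind to $i'\neq i$ then so is $E_i\beta$, because
$\beta\ll d$ implies $E_i\beta\ll E_id$.

Now take the $j$-th factor of $b_\rho$ and integrate out, one after the
other, all the $x_i$ with $\rho(i)\neq j$. By the two observations the
result dominates the original factor almost everywhere. This gives
$\rho$-products $b'_\rho$ such that the Borel set
$B=\{x:k(x)\ll\sum_\rho b'_\rho(x)\}$ has full $\pi$-measure. The kernel
$kT_B$ agrees with $k$ on $B$, and is a program by Th.~\ref{Th:programs}.

\emph{(5) implies (1).} If a program $k'$ agrees with $k$ $\pi$-almost
everywhere, then $k\pi=k'\pi\in\Ten(Y)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:det}]
If $\delta_{f(x)}\ll\sum_\rho b_\rho(x)$, then for some $\rho$ each
$f_j(x)$ is an atom of the $j$-th factor of $b_\rho(x)$. For weak
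$\rho$-products, it is then an atom of a kernel depending only on
$x_{-i}$, for each $i$ with $\rho(i)\neq j$. For $\rho$-products, it is an
atom of a kernel depending only on $x_{\rho^{-1}(j)}$. Enumerate these
atoms by \ref{K2}, and partition $X$ according to the first routing and
tuple of indices which work.

Conversely, on a piece $B$ the kernel
$\bigotimes_j1_B(x)\delta_{f_j(x)}$ is a weak $\rho$-product in the first
case, and is dominated by a $\rho$-product in the second. Sum over the
pieces.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th:one}]
If $n=1$, every kernel is an operation. If $m=1$, a kernel which is blind
to the only input is dominated by a constant. Every weak $\rho$-product is
then dominated by a $\rho$-product, and Th.~\ref{Th:main} and
Th.~\ref{Th:programs} apply.

For the converse it is enough to treat $m=n=2$, since we can add ignored
inputs and constant outputs. For $x_1=(s,t)$ and $x_2=(s',t')$ in $\R^2$
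let $f_1=(x_1,x_2)$, and let $f_2=s$ if $s=s'$ and $f_2=0$ otherwise.
Routing both inputs to the first output, with the pieces $\{s=s'\}$ and
$\{s\neq s'\}$, shows that $f$ is tensorial by Cor.~\ref{cor:det}.

Suppose that $f$ is a program, and take a piece as in
Cor.~\ref{cor:det}. If some input is routed to the second output, then
$(x_1,x_2)$ is a function of the other input on this piece. Otherwise
$f_2$ is constant on it. In both cases the piece meets
$\{s=s'\}\cong\R^3$ in a Lebesgue null set. Countably many such pieces
cannot cover $\{s=s'\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th:hierarchy}]
Let $\lambda$ be the Haar probability on $H=H_m$. Under $\lambda$ any
$m-1$ coordinates are independent and uniform. For $a<b$ in $[m]$ we can
therefore use $w=(x_i)_{i\neq a,b}$ and $t=x_a$ as coordinates on $H$,
with $d\lambda=dw\,dt$. Call a kernel $p$ from $H$ to a store $Y$
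\begin{itemize}
\item \emph{merged} if, for some $a<b$, we have
$\int p(w,t)\,dt\in\Ten(Y)$ for almost all $w$;
\item \emph{split} if it is dominated $\lambda$-almost everywhere by a
$\rho$-product with $\rho$ injective;
\item \emph{tame} if it is $\lambda$-almost everywhere a countable sum of
merged and split kernels.
\end{itemize}

\emph{A kernel $p$ dominated almost everywhere by a program is tame.} By
Th.~\ref{Th:programs} and \ref{K1}, $p$ is almost everywhere a finite sum
of kernels $p_\rho$, each dominated by a $\rho$-product $b_\rho$. If
$\rho$ is injective then $p_\rho$ is split. If $\rho(a)=\rho(b)$ with
$a<b$, then for fixed $w$ only one factor of $b_\rho(w,t)$ depends on $t$.
So $\int b_\rho(w,t)\,dt$ is a product measure, and $p_\rho$ is merged.

Call a kernel a \emph{step} if it has the form $g$ or
$g\otimes\mathrm{id}$, with $g$ basic or in $\G_m$.

\emph{If $p$ is tame and $s$ is a step, then $sp$ is tame.} By linearity
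we may assume that $p$ is merged or split. If $p$ is merged then so is
$sp$, because $s$ is tensorial. Suppose that $p$ is split, and is
dominated by the $\rho$-product $b_\rho=\bigotimes_j\beta_j$. We may take
the $\beta_j$ to be probability kernels. If $g$ is basic, then $sp$ is
dominated almost everywhere by the program $sb_\rho$, and we are done.

Otherwise $g$ reads a set $J$ of fewer than $m$ registers. As $\rho$ is
injective, fewer than $m$ coordinates are routed into $J$, and these are
independent under $\lambda$. So the marginal $\pi$ of $b_\rho\lambda$ on
the registers in $J$ is a product measure. By Th.~\ref{Th:main}(5), $g$
agrees with a program $g'$ outside a $\pi$-null Borel set $S$. For almost
all $x$ the event $\{y_J\in S\}$ is null for $b_\rho(x)$, and hence for
$p(x)$. Let $s'$ be the program obtained from $s$ by replacing $g$ with
$g'$. Then $sp=s'p\ll s'b_\rho$ almost everywhere, and $sp$ is tame.

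By induction on its construction, every $\G_m$-program is a countable sum
of finite composites of steps. The inclusion of $H$ in the input store is
split. Hence the restriction to $H$ of every $\G_m$-program is tame.

\emph{The restriction of $Z_m$ to $H$ is not tame.} A summand of it has
the form $p(x)=f(x)\,\delta_x\otimes\delta_x\otimes\delta_x$. It is enough
to show that $f=0$ almost everywhere if $p$ is merged or split.

If $p$ is merged, then for almost all $w$ the marginal of
$\int p(w,t)\,dt$ on the first two registers lies in $\Ten(\T^m,\T^m)$. It
is atomless and carried by the diagonal, so it vanishes by
Prop.~\ref{prop:band}(ii).

If $p$ is split, with routing $\rho:[m]\to[3]$, then $m\in\{2,3\}$, and
some output $j$ receives at most $m-2$ inputs. Choose $a<b$ outside
$\rho^{-1}(j)$, so that $\beta_j$ depends only on $w$. For almost all $x$,
$f(x)>0$ forces $x$ to be an atom of $\beta_j(w)$. For each $w$ this
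happens for only countably many $t$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lists}]
Identify $\Cantor$ with $\{-1,1\}^\N$. For $x\in\T^\N$ let $\kappa(x)$ be
the product measure under which $y_n$ has mean $\frac12\cos2\pi x_n$. We
write $a_r(\omega,x)$ for $a_r(\omega,\kappa(x))$. Let $x$ be Haar
distributed and let $\varepsilon_1,\varepsilon_2,\dots\in\{0,1\}$ be fair
bits, with $\omega$, $x$ and the $\varepsilon_l$ all independent.

A Borel function of $(\omega,x)$ can be approximated in probability by
functions of $\omega$ and finitely many $x_n$. So we can choose
recursively integers $n_1<n_2<\cdots$ and $\{-1,1\}$-valued Borel
functions $t_{rl}(\omega,x)$, for $r\leq l$, which depend only on $\omega$
and $(x_n)_{n<n_{l+1}}$ and satisfy
\begin{equation}\label{eq:approx}
\Pr\big[t_{rl}(\omega,x)\neq a_r(\omega,x)_{n_l}\big]\leq2^{-l}.
\end{equation}
Put $u_l=x_{n_l}$ and $h_l=1/(l+1)$. Let $x'$ be obtained from $x$ by
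replacing each $u_l$ with $u_l+\varepsilon_lh_l$. Then $(\omega,x')$ has
the same law as $(\omega,x)$, so \eqref{eq:approx} also holds for $x'$.
The coordinate probabilities of $\kappa(x)$ and $\kappa(x')$ lie in
$[\frac14,\frac34]$ and have square-summable differences. By Kakutani's
theorem \cite{Kak} the two measures are equivalent. Consider the series
\[
S(x,y)=\sum_l h_l\,y_{n_l}\cos2\pi u_l .
\]

\emph{Claim: for all $r,s$, the series $S(x,a_r(\omega,x))$ converges
almost surely on the event $V=\{a_r(\omega,x)=a_s(\omega,x')\}$.}

Let $\mathcal{A}_l$ be the $\sigma$-algebra generated by $\omega$, by
$\varepsilon_1,\dots,\varepsilon_{l-1}$, and by all the $x_n$ except
$u_l,u_{l+1},\dots$. The pair $(u_l,\varepsilon_l)$ is independent of
$\mathcal{A}_l$ and is $\mathcal{A}_{l+1}$-measurable. For
$l\geq\max(r,s)$ we can write
\[
t_{rl}(\omega,x)=\varphi_l(u_l),\qquad
t_{sl}(\omega,x')=\psi_l(u_l+\varepsilon_lh_l),
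\]
where $\varphi_l,\psi_l:\T\to\{-1,1\}$ are $\mathcal{A}_l$-measurable
random functions. Let $p_l$ be the conditional probability, given
$\mathcal{A}_l$, that these two values differ. In $L_1(\T)$ we have
\begin{align*}
4p_l&=\norm{\varphi_l-\psi_l}_1+\norm{\varphi_l-\psi_l(\cdot+h_l)}_1\\
&\geq\norm{\varphi_l-\varphi_l(\cdot+h_l)}_1\\
&\geq|e^{2\pi ih_l}-1|\,|\widehat{\varphi_l}(1)|
\ \geq\ 4h_l|\widehat{\varphi_l}(1)|.
\end{align*}
Therefore $m_l=\int_\T\varphi_l(u)\cos2\pi u\,du$ satisfies
$h_l|m_l|\leq p_l$.

By \eqref{eq:approx} and the Borel--Cantelli lemma, almost surely on $V$
we have
\[
\varphi_l(u_l)=a_r(\omega,x)_{n_l}=\psi_l(u_l+\varepsilon_lh_l)
\]
for all large $l$. L\'evy's conditional Borel--Cantelli lemma says that
events $B_l\in\mathcal{A}_{l+1}$ occur infinitely often almost everywhere
on $\{\sum_l\Pr[B_l\mid\mathcal{A}_l]=\infty\}$. So almost surely on $V$
we have $\sum_lp_l<\infty$, and hence $\sum_lh_l|m_l|<\infty$. Finally
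\[
\sum_lh_l\big(\varphi_l(u_l)\cos2\pi u_l-m_l\big)
\]
is a martingale bounded in $L_2$, and so converges almost surely. This
proves the claim.

On the other hand $\sum_lh_l\cos^22\pi u_l=\infty$ for almost all $x$,
since $\sum_lh_l(\cos^22\pi u_l-\frac12)$ converges almost surely and
$\sum_lh_l=\infty$. For every $x$ the series
\[
\sum_lh_l\big(y_{n_l}-\tfrac12\cos2\pi u_l\big)\cos2\pi u_l
\]
converges for $\kappa(x)$-almost all $y$. Hence for almost all $x$ the set
$G_x=\{y:S(x,y)=+\infty\}$ has $\kappa(x)$-measure $1$. By Fubini's
theorem we can fix $x$ and $(\varepsilon_l)$ for which this is so, and for
which the conclusion of the claim holds for all $r,s$ and almost all
$\omega$. Take $\mu=\kappa(x)$, $\nu=\kappa(x')$ and $G=G_x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th:meet}]
Operations are mixtures by \ref{K3}, because every kernel with one output
is tensorial. Rewirings, tests and deterministic gates are trivially
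mixtures. Mixtures are closed under composition, $\otimes$ and
conditionals, by taking independent seeds. For a loop whose body is
represented by $f$, take a sequence of independent seeds and the kernel
\[
\sum_{r\geq0}T_{B^c}\,f(\omega_r,\cdot)T_B\cdots f(\omega_1,\cdot)T_B .
\]
It is tensorial, and it is deterministic because at most one term is
non-zero at each input. So every $\G_{\det}$-program is a mixture.

Suppose that $\mathtt{meet}$ is a mixture, represented by $f$. Define a
partial Borel map $g$ by putting $g(\omega,\mu,\nu)=y$ when
$f(\omega,\mu,\nu)=((\mu,\nu),y)$. For all $\mu,\nu$ the law of
$g(\cdot,\mu,\nu)$ is $\mu\wedge\nu$.

Apply Th.~\ref{Th:dichotomy} to $f$, with parameter $(\omega,\nu)$ and
variable $\mu$. Each $f(\omega,\cdot,\nu)$ is tensorial, so (I) holds.
Apply (I) to singletons. Whenever $y=g(\omega,\mu,\nu)$ is defined, either
$y$ is an atom of $\beta(\omega,\nu)$, or $(\mu,\nu)$ is an atom of
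$\alpha(\omega,\nu)$. In the second case $y$ is an atom of the image of
$\alpha(\omega,\nu)$ under $g(\omega,\cdot,\cdot)$. By \ref{K2}, there is
thus a countable list of Borel functions of $(\omega,\nu)$ whose values
always include $y$. The same argument gives a list of Borel functions of
$(\omega,\mu)$. Taking the union of the two lists, we obtain maps $a_r$ as
in Prop.~\ref{prop:lists} with
\[
g(\omega,\mu,\nu)\in A(\omega,\mu)\cap A(\omega,\nu)
\]
whenever the left side is defined.

For the $\mu$, $\nu$ and $G$ given by Prop.~\ref{prop:lists}, this implies
$(\mu\wedge\nu)(G)=0$. But $\mu\wedge\nu$ is carried by $G$, and it is
non-zero because $\mu$ and $\nu$ are equivalent. This is a contradiction.
\end{proof}

\end{document}
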